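# Powers of Single Forward Steps and of Single Resolvents Are Pointwise Dense in the Quasi-φ-Nonexpansive Mappings of Infinite-Dimensional $L^p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be an infinite-dimensional real space $L^p(\mu)$, $1<p<2$, with Lyapunov functional $\phi$. Fix $w\in E$, $\varepsilon>0$, and finitely many finite sequences, with distinct first terms, along which $\phi(w,\cdot)$ does not increase. We construct one inverse-strongly monotone operator $A$, with a zero within $\varepsilon$ of $w$, and an integer $N$ with the following property. If $x_{m+1}=J^{-1}(Jx_m-\lambda Ax_m)$ is started at the first term of any of the sequences, then every $N$-th iterate follows that sequence within $\varepsilon$. The same holds for the resolvent of one equilibrium bifunction. Hence every quasi-$\phi$-nonexpansive mapping of $E$ is the pointwise limit of a net of such powers. For $p=2$ and the usual step sizes, all such limits are nonexpansive.

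**Key words:** Inverse-strongly monotone operator; Equilibrium problem; Quasi-$\phi$-nonexpansive mapping; Proximal point algorithm.

## 1 Introduction and Preliminaries

Let $E$ be a 2-uniformly convex and uniformly smooth real Banach space, for instance $L^p(\mu)$ with $1<p\le2$. The normalized duality mapping $J$ is a homeomorphism of $E$ onto $E^*$, and there is $L\ge1$ such that
$$\|J^{-1}x^*-J^{-1}y^*\|\le L\|x^*-y^*\|,\quad\forall x^*,y^*\in E^*; \tag{1.1}$$
see [19]. Following Alber [1], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$
and write $\Pi_Cy$ for the minimizer of $\phi(\cdot,y)$ on a nonempty closed convex set $C$. The function $\phi(x,J^{-1}\cdot)$ is strictly convex on $E^*$. For bounded sequences, $\phi(x_m,y_m)\to0$ implies $x_m-y_m\to0$ [11]. Since $\sqrt{\phi(x,y)}$ lies between $|\|x\|-\|y\||$ and $\|x\|+\|y\|$,
$$\phi(w,y)\le\phi(w,x)\quad\Longrightarrow\quad\|y\|\le\|x\|+2\|w\|. \tag{1.2}$$

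**Definition 1.** A mapping $T$ is *quasi-$\phi$-nonexpansive* if it has a fixed point and every fixed point $w$ satisfies
$$\phi(w,Tx)\le\phi(w,x)\quad\text{for all }x. \tag{1.3}$$

**Definition 2.** An operator $A$ with values in $E^*$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$ in its domain.

*Example 1.* For such an operator $A:E\to E^*$ and $\lambda>0$, the *forward step* is
$$S_A=J^{-1}(J-\lambda A).$$
If $Aw=0$, then (1.1) gives
$$\begin{aligned}\phi(w,S_Ax)+\phi(S_Ax,x)&=\phi(w,x)-2\lambda\langle S_Ax-w,Ax\rangle\\&\le\phi(w,x)-2\lambda(\alpha-L\lambda)\|Ax\|^2.\end{aligned}$$
So $S_A$ and its powers are quasi-$\phi$-nonexpansive when $\lambda\le\alpha/L$ and $A$ has a zero.

*Example 2.* Let $f:C\times C\to\mathbb R$ vanish on the diagonal and be monotone, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. These are conditions (A1)–(A4) of [15]; see also [4]. Let $EP(f)=\{w\in C:f(w,\cdot)\ge0\}$. For $r>0$ and $x\in E$, the *resolvent* $T_rx$ is the unique $z\in C$ with
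$$f(z,y)+\frac1r\langle y-z,Jz-Jx\rangle\ge0,\quad\forall y\in C.$$
It satisfies (1.3) for every $w\in EP(f)$ [16].

In a Hilbert space, the mappings in both examples are nonexpansive. In other spaces, convergence proofs use (1.3) instead. This is how Kamimura, Kohsaka and Takahashi [10] treated resolvents, and how Iiduka and Takahashi [8, 9] and Zegeye and Shahzad [20] treated forward steps. Qin, Cho and Kang combined the two examples with a further closed quasi-$\phi$-nonexpansive mapping.

**Theorem 1** [15]. *Let $f$ satisfy (A1)–(A4), let $A:C\to E^*$ be $\alpha$-inverse-strongly monotone, and let $T:C\to C$ be closed and quasi-$\phi$-nonexpansive. Write $VI(C,A)$ for the solution set of the variational inequality for $A$ on $C$. Suppose that $\Omega=F(T)\cap EP(f)\cap VI(C,A)\neq\emptyset$ and that $\|Ax\|\le\|Ax-Aw\|$ for $x\in C$, $w\in VI(C,A)$. If $\inf r_m>0$, $\inf\lambda_m>0$ and $\lambda_m\le\alpha/L$, then the shrinking projection algorithm built on $T_{r_m}T\Pi_CJ^{-1}(J-\lambda_mA)$ and started at $x_0$ converges strongly to $\Pi_\Omega x_0$.*

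This raises the question of how much is lost in passing from nonexpansiveness to (1.3). The iterates of one fixed $S_A$, or of one fixed $T_r$, look far more rigid than a general quasi-$\phi$-nonexpansive mapping. Monotonicity ties every point of every orbit to every point of every other orbit, at all pairs of times. One might therefore expect some substitute for nonexpansiveness that holds uniformly in the number of steps.

Some instability is known. The iteration of $S_A$ is a form of mirror descent. Vansover-Hager, Schliserman, Schlisselberg and Koren [18] showed that mirror descent with nonquadratic regularizers can be exponentially sensitive to its starting point. For zero-sum games, recurrence was proved in [14] and Lyapunov chaos in [6]. Universality theorems are known for replicator dynamics of general matrix games [2], where monotonicity is not required, and for potential wells [17], where the potential may be chosen freely. We know of no such theorem for the iterates of a single monotone operator in a prescribed norm.

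In this paper we answer the question for infinite-dimensional $L^p(\mu)$, $1<p<2$: nothing is lost. Every mapping satisfying (1.3) is a pointwise limit of powers $S_A^N$, and also of powers $T_r^N$. The proof first steers the orbits by weak time-dependent forces. It then removes the dependence on time by attaching a small travelling bump, which serves as a clock, much like Feynman's cursor [7]. The main point is to restore monotonicity between different times. We do so by storing corrections of size $\varepsilon$ in dual coordinates away from the bump. Their effect on the primal point is only $O(\varepsilon^{q-1})$, where $q=p/(p-1)>2$.

We need three known results and two further lemmas. The Euclidean norm is written $|\cdot|$.

**Lemma 1** [12]. *An $\alpha$-inverse-strongly monotone mapping $B$ from a subset of Euclidean space $\mathbb R^d$ into $\mathbb R^d$ has an $\alpha$-inverse-strongly monotone extension to $\mathbb R^d$.*

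This is Kirszbraun's theorem for the nonexpansive mapping $I-2\alpha B$.

**Lemma 2** [3]. *If a convex function on $\mathbb R^d$ has a $b$-Lipschitz gradient, then the gradient is $(1/b)$-inverse-strongly monotone.*

**Lemma 3** (Lévy; see [13]). *Among Borel subsets of a Euclidean sphere with given area, a cap has the geodesic $s$-neighbourhood of least area, for every $s>0$.*

The next lemma bounds a travel time in a volume-preserving flow by isoperimetry. This device is known from the theory of the G-equation [5].

**Lemma 4.** *Let $d\ge3$, let $H:\mathbb R^d\to\mathbb R$ be convex, coercive and of class $C^2$, and let $Q$ be a skew-symmetric matrix. Suppose that $H(v_0)>\dots>H(v_K)>\min H$, and let $\rho>0$. There are $c,C>0$ such that, for every sufficiently large integer $P$, there exist a $C^2$ curve $v$ and a $C^1$ curve $u$ on $[0,KP]$ with $|v(kP)-v_k|<\rho$ for $0\le k\le K$ and*
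$$\dot v=Q\nabla H(v)+\frac uP,\qquad|v|+|u|+|\dot u|\le C,\qquad\langle\nabla H(v),u\rangle\le-c. \tag{1.4}$$

*Proof.* Fix a minimizer of $H$. The ray from it in the direction of a unit vector $\theta$ crosses each level $e>\min H$ once and transversally, at a point $\Gamma(e,\theta)$. The map $\Gamma$ is a $C^2$ diffeomorphism onto $\{H>\min H\}$.

The field $Q\nabla H$ is divergence free and tangent to the level sets. In the coordinates $(e,\theta)$ it is a $C^1$ field $Z(e,\theta)$ on the sphere. Let $\Phi_e$ be its time-one map. Let $\mu_e$ be the probability measure on the sphere with density proportional to the absolute Jacobian of $\Gamma$ at $(e,\cdot)$. This density is positive and of class $C^1$ in $(e,\theta)$. By Liouville's theorem, $\Phi_e$ preserves $\mu_e$ for almost every $e$, hence for every $e$ by continuity.

Choose a smooth function $e$ on $[0,K]$ with $e'<0$ and $e(k)=H(v_k)$, and put $e_m=e(m/P)$. We take $v(t)=\Gamma(e(t/P),\theta(t))$, where on $[m,m+1]$
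$$\dot\theta=Z(e(t/P),\theta)+P^{-1}\varrho(t-m)\big(\xi_m-\langle\xi_m,\theta\rangle\theta\big),\qquad|\xi_m|\le2\ell .$$
Here $\varrho\ge0$ is smooth, has integral 1 and is supported in $(1-\delta,1)$. Once $\delta$ and $\ell$ are fixed, all these curves satisfy (1.4), with $\langle\nabla H(v),u\rangle=e'(t/P)$. It remains to choose $\theta(0)$ and the $\xi_m$. Below, the constants $c_1,C_1,C_2$ do not depend on $\ell$ or $P$.

Fix $\theta(m)$, and let $F(\xi)$ be the value of $\theta(m+1)$ for $\xi_m=\xi$. For $\xi\perp F(0)$, Gronwall's inequality gives
$$P\big(F(\xi)-F(0)\big)=\xi+O(\ell\delta+\ell^2/P).$$
Fix $\delta$ so small that the error is at most $\ell$ for large $P$. By Brouwer's theorem, the component of $PF(\xi)$ orthogonal to $F(0)$ takes every value of length at most $\ell$. So every point at geodesic distance less than $\ell/P$ from $F(0)$ can be reached. Also $F(0)$ lies within $C_1/P$ of $\Phi_{e_m}\theta(m)$. Hence every point at distance less than $(\ell-C_1)/P$ from $\Phi_{e_m}\theta(m)$ can be reached.

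Let $O_k=\{\theta:|\Gamma(e(k),\theta)-v_k|<\rho\}$, and choose $b>0$ with $\mu_{e(k)}(O_k)\ge3b$ for all $k$. Put $U_0=O_0$. Let $U_{m+1}$ be the open $(\ell-C_1)/P$-neighbourhood of $\Phi_{e_m}U_m$, intersected with $O_k$ when $m+1=kP$. Write $a_m=\mu_{e_m}(U_m)$.

Before any intersection is taken, $a_{m+1}\ge a_m-C_2/P$. If $b\le a_m\le1-b$, then Lemma 3 and the bounds on the densities give, for large $P$,
$$a_{m+1}\ge a_m+\big(c_1(\ell-C_1)-C_2\big)/P,\qquad c_1>0.$$
Fix $\ell$ so that this increment is at least $1/P$. If $a_{kP}\ge b$, the measure then exceeds $1-b$ within $P$ steps, and stays at least $1-2b$ until the next intersection. Thus $a_{(k+1)P}\ge b$. By induction $U_{KP}\ne\emptyset$. Tracing one of its points backwards gives the curve. □

**Lemma 5.** *Let $x_1,\dots,x_n\in E$ be distinct and let $R>0$. There is $\delta_0>0$ such that, for all real $\kappa^-<\kappa^+$, there are $M,\alpha_0>0$ with the following property. If $e^*\in E^*$, $\|e^*\|=1$ and $\|u_i-Jx_i\|\le\delta_0$ for all $i$, then some $\alpha_0$-inverse-strongly monotone $D:E\to E^*$ satisfies*
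$$\begin{aligned}Dx&=u_i-Me^*&&\text{if }\|x-x_i\|\le\delta_0,\ \langle x,e^*\rangle\le\kappa^-,\\ Dx&=0&&\text{if }\|x\|\le R,\ \langle x,e^*\rangle\ge\kappa^+.\end{aligned}$$

*Proof.* Put $\ell_0=0$ and
$$\ell_j(x)=\langle x,u_j\rangle-\tfrac12\|x_j\|^2+1-M\big(\langle x,e^*\rangle-\kappa^-\big),\quad1\le j\le n.$$
When $u_j=Jx_j$ for all $j$, we have $\ell_i(x_i)-\ell_j(x_i)=\frac12\phi(x_i,x_j)$ for $i,j\ge1$. So there are $\delta_0,b>0$, independent of $M$, $\kappa^\pm$ and $e^*$, such that $\ell_i\ge\ell_j+b$ on the first region for every $j\in\{0,\dots,n\}\setminus\{i\}$. For large $M$, we have $\ell_0\ge\ell_j+b$ on the second region for every $j\ge1$.

Let $\Phi$ be the convolution of the maximum function on $\mathbb R^{n+1}$ with a smooth probability density supported in $(-b/2,b/2)^{n+1}$. Let $D$ be the gradient of $\Phi(\ell_0,\dots,\ell_n)$. It has the stated values. By Lemma 2 it is inverse-strongly monotone, with a constant depending only on $\Phi$ and on a bound for $\|u_j\|+M$. □

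## 2 Main Results

From now on, $E$ is an infinite-dimensional real space $L^p(\mu)$, with $1<p<2$ and $q=p/(p-1)$.

**Theorem 2.** *Let $\alpha,\lambda,r,\varepsilon>0$ and $w\in E$. Let $x_{i,k}\in E$, $1\le i\le n$, $0\le k\le K$, be such that the points $x_i=x_{i,0}$ are distinct and*
$$\phi(w,x_{i,0})\ge\phi(w,x_{i,1})\ge\dots\ge\phi(w,x_{i,K}),\quad1\le i\le n. \tag{2.1}$$

(a) *There exist an $\alpha$-inverse-strongly monotone operator $A:E\to E^*$, a point $w'\in A^{-1}(0)$ with $\|w'-w\|<\varepsilon$, and $N\ge1$ such that*
$$\|S_A^{kN}x_i-x_{i,k}\|<\varepsilon\quad\text{for all }i,k.$$

(b) *There exist a closed convex set $C\subset E$, a bifunction $f$ on $C\times C$ satisfying (A1)–(A4), a point $w'\in EP(f)$ with $\|w'-w\|<\varepsilon$, and $N\ge1$ such that*
$$\|T_r^{kN}x_i-x_{i,k}\|<\varepsilon\quad\text{for all }i,k.$$

The core of the proof is a finite-dimensional flow on which one primal coordinate has a constant value $\kappa>0$. That coordinate will later let us enter the flow from the exact points $x_i$.

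Let $G(t)=|t|^{q-2}t$, applied pointwise. In any $L^q$ space, $J^{-1}y=\|y\|_q^{2-q}G(y)$. For $v$ in such a space and $\zeta>0$, the last coordinate of $J^{-1}(v,\zeta)$ is
$$\chi(v,\zeta)=\big(\|v\|_q^q+\zeta^q\big)^{(2-q)/q}\zeta^{q-1}.$$
Direct calculation gives $0<\chi\le\zeta$ and $\partial_\zeta\chi\ge\chi/\zeta$. So the equation $\chi(v,\zeta)=\kappa$ has a unique solution $\zeta_\kappa(v)\ge\kappa$, which is a smooth function of $\kappa$ and $\|v\|_q^q$. Put $\hat v=(v,\zeta_\kappa(v))$. Then
$$J^{-1}\hat v=(X(v),\kappa),\qquad X(v)=\Lambda(\|v\|_q^q)\,G(v),$$
with $\Lambda$ smooth and positive on $[0,\infty)$. Moreover, $X$ is the gradient of the convex, superlinear function
$$h(v)=\min_\zeta\Big\{\tfrac12\|(v,\zeta)\|_q^2-\kappa\zeta\Big\},$$
and
$$\phi\big((w,\kappa),J^{-1}\hat v\big)=\|(w,\kappa)\|_p^2+2\big(h(v)-\langle w,v\rangle\big). \tag{2.2}$$

**Proposition 1.** *Let $\kappa,\rho>0$, let $d\ge4$ be even, let $w\in\mathbb R^d$, and put $H=h-\langle w,\cdot\rangle$ on $\ell_q^d$. Suppose that $H(v_{i,0})>\dots>H(v_{i,K})>\min H$ for $1\le i\le n$. Then there exist $d'>d$, $P>0$, an inverse-strongly monotone $B:\mathbb R^{d'}\to\mathbb R^{d'}$ with $B(w,0)=0$, and solutions $V_1,\dots,V_n$ of*
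$$\dot V=-B(X(V)),\quad0\le t\le KP, \tag{2.3}$$
*such that $\|V_i(kP)-(v_{i,k},0)\|_q<\rho$ for all $i,k$.*

*Proof.* In this proof $\varepsilon=1/P$. The letters $c,C$ denote positive constants, independent of $P$, that may change from line to line.

*Step 1. Controlled curves.* Fix $a\in(0,\rho/3)$ so small that the strict inequalities also hold for
$$H_a(v)=h\big((v,a)\big)-\langle w,v\rangle.$$
This function is of class $C^2$ because $q>2$. Fix an invertible skew-symmetric $d\times d$ matrix $Q$. Apply Lemma 4 to $H_a$ and to each of the $n$ sequences, with accuracy $\rho/3$ and a common large $P$.

Translate the time intervals to consecutive intervals $I_1,\dots,I_n$, starting at 0 and separated by gaps of length 1. We obtain functions $v,u$ on $I=\bigcup I_i$. Put
$$\nu=\Lambda(\|v\|_q^q+a^q),\qquad\xi=\nabla H_a(v)=\nu G(v)-w.$$
Then
$$\dot v=Q\xi+\varepsilon u,\qquad\langle\xi,u\rangle\le-c,\qquad\nu\ge c, \tag{2.4}$$
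and $v,u,\xi,\nu$ and their first derivatives are bounded by $C$. Since $Q$ is invertible and $I_i$ has length $K/\varepsilon$,
$$\Big|\int_s^t\xi\Big|=\Big|Q^{-1}\Big(v(t)-v(s)-\varepsilon\int_s^tu\Big)\Big|\le C,\quad s,t\in I_i. \tag{2.5}$$
Extend $u$ and $\nu$ affinely across the gaps.

*Step 2. The clock and the corrections.* Take a smooth even function $\beta$, vanishing outside $(-1,1)$, with $\beta'<0$ on $(0,1)$ and $\|\beta\|_q=a$. Put $g=\beta^{q-1}$ and $m_0=\int g$. For a large constant $\omega$, to be fixed in Step 3, define
$$\gamma(t)=\omega\int_0^t\nu(s)e^{-\varepsilon s}\,ds,\qquad\beta_t=\beta(\cdot-\gamma(t)),\qquad g_t=g(\cdot-\gamma(t)).$$
Since $\varepsilon t\le C$, we have $c\omega\le\dot\gamma\le C\omega$.

Let $\Sigma=[-1,\gamma(\max I)+1]$. Define $W:\Sigma\to\mathbb R^d$ by
$$W(\gamma(t))=\frac{u(t)}{m_0\nu(t)},\quad0\le t\le\max I,$$
extended continuously by constants to the two end pieces. It is bounded by $C$ and is $(C/\omega)$-Lipschitz.

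Take a smooth even $\psi:\mathbb R\to[0,1]$ that vanishes exactly on $[-1,1]$ and equals 1 outside $[-2,2]$. Let $t_i(\sigma)$ minimize $|\sigma-\gamma(\cdot)|$ on $I_i$. For $t\in I_i$ and $\sigma\in\Sigma$, put
$$Y_t(\sigma)=-\int_{t_i(\sigma)}^t\psi(\sigma-\gamma(s))\,\langle\xi(s),W(\sigma)\rangle\,ds.$$
If $|\sigma-\gamma(t)|\le1$, the same inequality holds throughout the interval of integration. Hence
$$Y_t=\dot Y_t=0\quad\text{on the support of }\beta_t. \tag{2.6}$$
For fixed $\sigma$, the factor $\psi$ differs from 1 only on a time interval of length at most $C/\omega$. So (2.5) gives $\|Y_t\|_\infty\le C$.

Our curve in $\ell_q^d\oplus_qL^q(\Sigma)$, and an approximation to its primal image, are
$$V(t)=\big(v(t),\ \beta_t+\varepsilon Y_t\big),\qquad X_0(t)=\big(w+\xi(t),\ \nu(t)g_t\big),\quad t\in I.$$

*Step 3. Monotonicity with $X_0$ in place of $X(V)$.* In this step the constants are also independent of $\omega$. Let $s<t$ belong to $I$, possibly to different intervals, and put $z=\gamma(t)-\gamma(s)$. Write
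$$\langle X_0(t)-X_0(s),\dot V(t)-\dot V(s)\rangle=M_1+M_2+M_3,$$
where the three terms come from $v$, $\beta$ and $Y$, respectively.

Since $Q$ is skew-symmetric,
$$M_1=\varepsilon\langle\xi(t)-\xi(s),u(t)-u(s)\rangle.$$

For the second term, consider the odd function
$$\Theta(z)=-\int\beta'(\sigma)g(\sigma-z)\,d\sigma=\int_0^1|\beta'(\sigma)|\big(g(\sigma-z)-g(\sigma+z)\big)\,d\sigma.$$
It is nonnegative for $z\ge0$ and positive on $(0,1]$, and $\Theta'(0)=\int\beta'g'>0$. Thus $\Theta(z)\ge cz$ on $[0,1]$. We have
$$\langle g_t,\dot\beta_t\rangle=0,\qquad\langle g_s,\dot\beta_t\rangle=-\dot\gamma(t)\Theta(z),\qquad\langle g_t,\dot\beta_s\rangle=\dot\gamma(s)\Theta(z).$$
Therefore
$$M_2=-\omega\nu(s)\nu(t)\big(e^{-\varepsilon s}-e^{-\varepsilon t}\big)\Theta(z)\le-c\varepsilon z^2\mathbf 1_{\{z\le1\}}. \tag{2.7}$$

For the third term, put $\Psi(z)=m_0^{-1}\int g(\sigma)\psi(\sigma-z)\,d\sigma$. This function is even, takes values in $[0,1]$, is at least $c$ for $z\ge1$, and equals 1 for $z\ge3$. The Lipschitz bound on $W$ gives
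$$\begin{aligned}-\nu(s)\langle g_s,\dot Y_t\rangle&=\nu(s)\int g_s(\sigma)\psi(\sigma-\gamma(t))\langle\xi(t),W(\sigma)\rangle\,d\sigma\\&=\Psi(z)\big(\langle\xi(t),u(s)\rangle+O(1/\omega)\big).\end{aligned}$$
The same holds with $s$ and $t$ exchanged, and $\langle g_t,\dot Y_t\rangle=0$ by (2.6). Hence
$$M_3=\varepsilon\Psi(z)\big(\langle\xi(t),u(s)\rangle+\langle\xi(s),u(t)\rangle+O(1/\omega)\big).$$
Adding $M_1$, we obtain
$$M_1+M_3=(1-\Psi(z))M_1+\varepsilon\Psi(z)\big(\langle\xi(t),u(t)\rangle+\langle\xi(s),u(s)\rangle+O(1/\omega)\big).$$
Now $|M_1|\le C\varepsilon(t-s)^2\le C\varepsilon z^2/\omega^2$. By (2.4) and (2.7), for large $\omega$,
$$M_1+M_2+M_3\le\varepsilon\Big(C\omega^{-2}z^2\mathbf 1_{\{z\le3\}}-cz^2\mathbf 1_{\{z\le1\}}-c\mathbf 1_{\{z>1\}}\Big).$$
We can therefore fix $\omega$, independently of $P$, so that
$$\langle X_0(t)-X_0(s),\dot V(t)-\dot V(s)\rangle\le-c\varepsilon\min\{1,(t-s)^2\}. \tag{2.8}$$
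We also have
$$\langle X_0(t)-(w,0),\dot V(t)\rangle=\varepsilon\langle\xi(t),u(t)\rangle\le-c\varepsilon. \tag{2.9}$$

*Step 4. The true primal curve.* Constants may now depend on $\omega$. The functions $Y_t,\dot Y_t,\ddot Y_t$ are uniformly bounded, and $\Sigma$ has length at most $C/\varepsilon$. Thus
$$\|\dot V\|_1+\|\ddot V\|_1\le C. \tag{2.10}$$
By (2.6),
$$G(\beta_t+\varepsilon Y_t)=g_t+\varepsilon^{q-1}G(Y_t),\qquad\|V\|_q^q=\|v\|_q^q+a^q+\varepsilon^q\|Y_t\|_q^q.$$
The term $\varepsilon^q\|Y_t\|_q^q$ and its time derivative are $O(\varepsilon^{q-1})$. Since $\Lambda$ is smooth and $G$ is of class $C^1$, the difference $\Xi(t)=X(V(t))-X_0(t)$ satisfies
$$\|\Xi\|_\infty+\|\dot\Xi\|_\infty\le C\varepsilon^{q-1}.$$

By (2.10), replacing $X_0$ by $X(V)$ changes the left side of (2.8) by at most $C\varepsilon^{q-1}\min\{1,(t-s)^2\}$. It changes the left side of (2.9) by at most $C\varepsilon^{q-1}$. Because $q>2$, we can fix $P$ so large that, for some $c_0>0$ and all $s,t\in I$,
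$$\begin{aligned}\langle X(V(t))-X(V(s)),\dot V(t)-\dot V(s)\rangle&\le-c_0\min\{1,(t-s)^2\},\\ \langle X(V(t))-(w,0),\dot V(t)\rangle&\le-c_0.\end{aligned} \tag{2.11}$$
We may also require
$$\|\beta_t+\varepsilon Y_t\|_q\le a+C\varepsilon^{1-1/q}<\rho/2. \tag{2.12}$$

*Step 5. Discretization and extension.* Replace Lebesgue measure on $\Sigma$ by the Riemann-sum measure of a fine uniform grid, and recompute $X$ and all pairings with that measure. For $s,t$ in one interval $I_i$, the first pairing in (2.11) equals
$$\int_s^t\!\!\int_s^t\Big\langle\frac{d}{ds'}X(V(s')),\ddot V(t')\Big\rangle\,ds'\,dt'.$$
This integrand and both pairings in (2.11) are continuous expressions in integrals of functions that are continuous on $I\times I\times\Sigma$. They therefore converge uniformly as the mesh tends to zero. For a fine grid, (2.11) persists with $c_0/2$, and the norm in (2.12) remains below $\rho/2$. Rescaling the coordinates identifies the resulting space isometrically with $\ell_q^{d'}$ and preserves the formula for $X$.

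On $I$, the function $\dot V$ is bounded and $|\dot V(t)-\dot V(s)|^2$ is at most a constant multiple of $\min\{1,(t-s)^2\}$. By (2.11), the assignment
$$X(V(t))\mapsto-\dot V(t),\qquad(w,0)\mapsto0$$
is well defined and inverse-strongly monotone. Let $B$ be its extension from Lemma 1. The restrictions of $V$ to the intervals $I_i$, translated back to $[0,KP]$, are the required solutions. □

*Proof of Theorem 2.* Rescaling $A$ and $f$, and increasing $\alpha$, we may assume that $\lambda=r=1$ and $\alpha\ge L$.

If $x_i=w$, then $x_{i,k}=w$ for all $k$. By (1.3) at $w'$, the orbit of this point stays near $w$ once $w'$ is close enough to $w$. We may therefore discard this index and decrease $\varepsilon$; if no index remains, take $A=0$, $C=E$ and $f=0$. By strict convexity of $\phi(w,J^{-1}\cdot)$, a small change of the points $x_{i,k}$ with $k\ge1$ lets us assume that
$$\phi(w,x_{i,0})>\dots>\phi(w,x_{i,K})>0. \tag{2.13}$$

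*Step 1. Constants.* Put $R=\max\|x_{i,k}\|+2\|w\|+4$ and $b=1/(3\alpha)$, and take $\delta_0$ from Lemma 5. Choose $\delta\in(0,1)$ with $L\delta<\min\{\delta_0,\varepsilon\}$, so small that (2.13) survives when $w$ and the $Jx_{i,k}$ are moved by at most $\delta$. Choose $\kappa\in(0,\delta/4)$ with $\zeta_\kappa(v)<\delta/4$ whenever $\|v\|_q\le R$.

For (a), put
$$\kappa^+=R^{2-q}(b\kappa/2)^{q-1}\le\kappa,\qquad\kappa^-=\kappa^+/2.$$
For (b), put $\kappa^+=\kappa$ and choose $\kappa^-\in(\kappa/2,\kappa)$ such that
$$\zeta_\kappa(v)-\zeta_{\kappa^-}(v)<\kappa/8\quad\text{for }\|v\|_q\le R. \tag{2.14}$$
In either case, take $M,\alpha_0$ from Lemma 5, and then choose
$$0<\eta<\min\Big\{\frac{\alpha_0}{3\alpha},\frac{\kappa}{4M},\frac{\delta}{4R}\Big\},\qquad0<\rho<\min\Big\{\frac\delta4,\frac{\eta\delta_0}3,\kappa^-\Big\}.$$

*Step 2. Coordinates.* We can find disjoint sets of finite positive measure, with normalized indicators $e_j\in E$ and $e_j^*\in E^*$ for $j\ge0$, and an even $d\ge4$, such that:

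- $w$ and the $x_i$ lie within $\rho$ of $\operatorname{span}\{e_1,\dots,e_d\}$;
- the $Jx_{i,k}$ lie within $\rho$ of $\operatorname{span}\{e_1^*,\dots,e_d^*\}$.

Indeed, first approximate the data by simple functions. Since $\dim E=\infty$, there is an infinite disjoint sequence of sets of finite positive measure. Removing a distant tail of this sequence from the supports changes the simple functions arbitrarily little, and the tail supplies the remaining sets.

We identify the spans with coordinate spaces. The index 0 plays the role of the extra coordinate, and we write $\pi(x)=\langle x,e_0^*\rangle$. Thus $|\pi(x_i)|\le\rho$.

In the two $d$-dimensional spans, choose $\tilde w$ within $\rho$ of $w$, $v_{i,0}$ within $\rho$ of $(1-\eta)Jx_i$, and $v_{i,k}$ within $\rho$ of $Jx_{i,k}$ for $k\ge1$. Put $w'=\tilde w+\kappa e_0$. Then $\|w'-w\|<\delta$ and $\|\hat v_{i,k}-Jx_{i,k}\|<\delta$.

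By (2.2) and the choice of $\delta$, Proposition 1 applies to $\tilde w$ and the $v_{i,k}$. Note that the minimum of (2.2) is 0, attained when $\hat v=Jw'$. We obtain $B$, $P$ and $V_i$. Since $2\rho+\eta R+\delta/4<\delta$, (1.1) yields
$$\|J^{-1}\hat V_i(kP)-x_{i,k}\|<L\delta<\varepsilon. \tag{2.15}$$
The function (2.2), with $\tilde w$ in place of $w$, does not increase along (2.3). So (1.2) gives
$$\|\hat V_i(t)\|\le R-1,\quad0\le t\le KP. \tag{2.16}$$
We regard $B$ as an inverse-strongly monotone operator $E\to E^*$ that acts through the coordinates $\langle x,e_j^*\rangle$, $1\le j\le d'$.

*Step 3. Entering the flow.* Let $\tau=P/N$ with $N$ large. All $O$-terms below refer to $N\to\infty$. Put
$$z_i=x_i\ \text{ in case (a)},\qquad z_i=J^{-1}\big(V_i(0)+\zeta_{\kappa^-}(V_i(0))e_0^*\big)\ \text{ in case (b)}.$$
In both cases $\|z_i-x_i\|\le\delta_0$ and $\pi(z_i)\le\kappa^-$. The functionals
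$$u_i=\eta^{-1}\big(Jx_i-V_i(0)-\tau Bz_i\big)$$
satisfy $\|u_i-Jx_i\|\le2\rho/\eta+O(\tau)\le\delta_0$.

Take $D$ from Lemma 5 with $e^*=e_0^*$, and put $A_0=\tau B+\eta D$. Then
$$A_0z_i=Jx_i-V_i(0)-\eta Me_0^*, \tag{2.17}$$
$$A_0x=\tau Bx\quad\text{if }\|x\|\le R,\ \pi(x)\ge\kappa^+. \tag{2.18}$$
In particular, $A_0w'=0$.

*Step 4. Proof of (a).* Define
$$Ax=A_0x+b(\pi(x)-\kappa)e_0^*.$$
For large $N$, this is a sum of three $3\alpha$-inverse-strongly monotone operators, so it is $\alpha$-inverse-strongly monotone. Also $Aw'=0$.

Fix $i$ and put $y_m=S_A^mx_i$. Example 1 and (1.2) give $\|y_m\|\le R$. We claim that, for $m\ge1$,
$$Jy_m=v_m+\zeta_me_0^*,\qquad v_m\in\operatorname{span}\{e_1^*,\dots,e_{d'}^*\},\qquad\zeta_m\ge b\kappa/2.$$
For $m=1$, (2.17) gives $v_1=V_i(0)$ and $\zeta_1=\eta M+b(\kappa-\pi(x_i))\ge b\kappa/2$.

If the claim holds for $m$, then $\pi(y_m)=\|y_m\|^{2-q}\zeta_m^{q-1}\ge\kappa^+$. By (2.18),
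$$v_{m+1}=v_m-\tau By_m,\qquad\zeta_{m+1}=F_{v_m}(\zeta_m),\qquad F_v(\zeta):=\zeta-b(\chi(v,\zeta)-\kappa).$$
By (1.1), $b\,\partial_\zeta\chi\le bL<1$, so $F_v$ is increasing. Since $\chi\le\zeta$, we also have $F_v(b\kappa/2)\ge b\kappa/2$. This proves the claim.

For $\|v\|\le R$ and $b\kappa/2\le\zeta\le R$, the derivative $\partial_\zeta\chi$ is bounded away from zero. On this range the maps $F_v$ are therefore contractions with a common factor $\vartheta<1$. The fixed point of $F_v$ is $\zeta_\kappa(v)$, which is Lipschitz in $v$. As $v_{m+1}-v_m=O(\tau)$, it follows that
$$\zeta_m-\zeta_\kappa(v_m)=O(\vartheta^m+\tau).$$
Hence
$$v_{m+1}=v_m-\tau B(X(v_m))+O(\tau\vartheta^m+\tau^2).$$
This is Euler's method for (2.3), with errors whose sum over $m\le KN$ is $O(\tau)$. Since $B\circ X$ is Lipschitz on bounded sets, the discrete Gronwall inequality gives $v_m-V_i(m\tau)=O(\tau)$ for $1\le m\le KN$. Thus $y_{kN}\to J^{-1}\hat V_i(kP)$ as $N\to\infty$, for $1\le k\le K$. Now (2.15) proves (a).

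*Step 5. Proof of (b).* Define
$$C=\{x\in E:\kappa^-\le\pi(x)\le\kappa\},\qquad A_1x=A_0x-\tfrac\kappa4e_0^*,\qquad f(x,y)=\langle y-x,A_1x\rangle.$$
Since $A_1$ is continuous and monotone, $f$ satisfies (A1)–(A4). Clearly $w'\in EP(f)$.

To verify that $z=T_1x$, it suffices to show that $Jx-Jz-A_1z=se_0^*$, where either $\pi(z)=\kappa^-$ and $s\le0$, or $\pi(z)=\kappa$ and $s\ge0$. By (2.17),
$$Jx_i-Jz_i-A_1z_i=\big(\eta M+\kappa/4-\zeta_{\kappa^-}(V_i(0))\big)e_0^*.$$
The coefficient is at most $\kappa/2-\kappa^-<0$. So $T_1x_i=z_i$.

Put $v_1=V_i(0)$. For small $\tau$, the implicit Euler scheme
$$v_{m+1}+\tau B(X(v_{m+1}))=v_m$$
has a solution with $v_m-V_i(m\tau)=O(\tau)$ for $1\le m\le KN$. Put $\zeta_1=\zeta_{\kappa^-}(v_1)$, and $\zeta_m=\zeta_\kappa(v_m)$ for $m\ge2$. Let $y_m=J^{-1}(v_m+\zeta_me_0^*)$, so that $y_1=z_i$.

For $m\ge2$ we have $\pi(y_m)=\kappa$, and $\|y_m\|\le R$ by (2.16). Hence (2.18) gives
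$$Jy_m-Jy_{m+1}-A_1y_{m+1}=(\zeta_m-\zeta_{m+1}+\kappa/4)e_0^*,\quad1\le m<KN.$$
By (2.14), the coefficient is at least $\kappa/8-O(\tau)>0$. Thus $y_m=T_1^mx_i$, and (2.15) again completes the proof. □

*Remark 1.* The operator is the same at every step and for every starting point, but it depends on the finite data and on $\varepsilon$, as does $N$. The iterates between the times $kN$ are not prescribed. In (a) there is no constraint set, so the condition $\|Ax\|\le\|Ax-Aw\|$ of Theorem 1 holds automatically.

*Remark 2.* For $p=2$, part (b) fails, and so does part (a) when $\lambda\le2\alpha$, because all the powers are nonexpansive. In the proof, the error $\varepsilon^{q-1}$ in Step 4 of Proposition 1 would then have the same order as the margin $\varepsilon$. We make no claim for $p>2$.

In the following consequences, $E$ is as in Theorem 2, and $r>0$ and $0<\lambda\le\alpha/L$ are fixed.

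**Corollary 1.** *For $w\in E$ and any mapping $T:E\to E$, the following are equivalent:*

(i) *$\phi(w,Tx)\le\phi(w,x)$ for all $x\in E$;*

(ii) *$T$ is the pointwise limit of a net of powers $S_{A_j}^{N_j}$, where the $A_j$ are $\alpha$-inverse-strongly monotone and have zeros $w_j\to w$;*

(iii) *$T$ is the pointwise limit of a net of powers of resolvents $T_r$ of bifunctions $f_j$ that satisfy (A1)–(A4) and have solutions $w_j\in EP(f_j)$ with $w_j\to w$.*

*In particular, every quasi-$\phi$-nonexpansive mapping of $E$ is a limit of both kinds.*

*Proof.* If (i) holds, apply Theorem 2 with $K=1$ and $x_{i,1}=Tx_i$, indexing the net by finite subsets of $E$ and by $\varepsilon$. Conversely, pass to the limit in (1.3) at $w_j$. □

The next result says that every continuous estimate involving finitely many orbits, and valid uniformly in the number of steps, already follows from (1.3).

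**Corollary 2.** *Let $\Phi:E^{2n+1}\to\mathbb R$ be continuous. Suppose that*
$$\Phi(w,x_1,\dots,x_n,S_A^Nx_1,\dots,S_A^Nx_n)\le0$$
*for every $\alpha$-inverse-strongly monotone $A:E\to E^*$ and all $w\in A^{-1}(0)$, $N\ge1$ and $x_i\in E$. Then $\Phi(w,x_1,\dots,x_n,z_1,\dots,z_n)\le0$ whenever $\phi(w,z_i)\le\phi(w,x_i)$ for all $i$. The same statement holds for powers of resolvents of bifunctions satisfying (A1)–(A4), with $w\in EP(f)$.*

*Proof.* The function $\phi(w,J^{-1}\cdot)$ has no local maximum. So arbitrarily small moves make the $x_i$ distinct without decreasing $\phi(w,x_i)$. Apply Theorem 2 and the continuity of $\Phi$. □

If the position of the zero is left free, no restriction remains.

**Corollary 3.** *Every mapping $T:E\to E$ is the pointwise limit of a net of powers $S_A^N$, where each $A$ is $\alpha$-inverse-strongly monotone and has a zero. It is also the pointwise limit of a net of powers of resolvents of solvable equilibrium problems satisfying (A1)–(A4).*

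*Proof.* Given distinct $x_1,\dots,x_n$, choose $z_i$ arbitrarily close to $Tx_i$ so that the functionals $Jz_i-Jx_i$ are linearly independent. Some $w\in E$ then satisfies
$$2\langle w,Jz_i-Jx_i\rangle=\|z_i\|^2-\|x_i\|^2,\quad1\le i\le n.$$
These equations say that $\phi(w,z_i)=\phi(w,x_i)$, so Theorem 2 applies. □
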